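# A Sorting Proof of the Transductive Rademacher Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the transductive Rademacher risk bound of El-Yaniv and Pechyony (2009), for all sizes of the training and test sets. We generate the training/test partition by sorting the Rademacher vector. Given the partition, the mean of this vector is a multiple of the weight vector that computes test error minus training error. This identity replaces the entire symmetrization argument of the original proof. It also yields the optimal additive slack term, which is always smaller than the original one and is exponentially small when the two sets have equal size.

## 1. Introduction

In transductive learning a fixed sample is split at random into $m$ training points and $u$ test points. The learner sees the training labels and must predict the others. The main theorem of El-Yaniv and Pechyony (2009) bounds the test error, uniformly over a hypothesis space, by the empirical margin error plus a *transductive Rademacher complexity* and two slack terms. It is stated for sets of bounded vectors in their Theorem 1, and as a risk bound in their Theorem 2.

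The main difficulty is that the partition has prescribed part sizes, whereas the Rademacher variables are independent. The original proof connects the two through a ghost partition and auxiliary pair-valued variables. It conditions these variables on two counts and identifies the conditional law. It then removes the conditioning with a Lipschitz estimate, a Bernstein-type inequality and an integration of tails.

We need none of these steps. We draw the Rademacher vector first and let the positions of its $u$ largest entries be the test set. Symmetry determines the conditional mean of the vector up to a scalar, and the variance of a binomial shows that this scalar is close to the desired value. The remaining ingredients, concentration and contraction, are known, and we include short proofs of both. Apart from the inequalities of Markov and Cauchy–Schwarz, the only result we use without proof is Hoeffding's lemma.

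Section 1.1 reviews earlier work and Section 2 fixes the notation. Section 3 states the concentration inequality. Section 4 contains the sorting argument, derives both forms of the theorem and compares them with the original ones. Section 5 concludes. The supporting proofs are in Appendices A–C.

### 1.1 Related Work

The symmetrization argument of El-Yaniv and Pechyony (2009) builds on Lemma 3 of Bartlett and Mendelson (2002). For general $m$ and $u$ we know of no other published proof of this step.

The work closest to ours is by Tolstikhin, Zhivotovskiy, and Blanchard (2015), who treat $m=u$ and defer unequal sizes. They round a vector of independent $\pm1$ signs to a nearest balanced vector. They compute the conditional mean of the signs by a case analysis and a binomial identity, and then apply Jensen's inequality. Combined with their comparison of ordinary and transductive Rademacher complexities, this bounds the expected uniform gap between test and training errors by $1+O(m^{-1/2})$ times the transductive complexity.

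The idea of a coupling followed by conditional averaging is theirs in this setting. They credit Gross and Nesme (2010), and the principle goes back to Hoeffding (1963). Our contribution is to sort the three-valued transductive variables directly, and to obtain the conditional mean from symmetry and a one-line count. This needs no intermediate complexity measure, covers all $m$ and $u$ at once, and gives the optimal slack term.

The concentration inequality of Section 3 appears in El-Yaniv and Pechyony (2009) and in Cortes, Mohri, Pechyony, and Rastogi (2009). Both use the martingale method (Maurey, 1979; McDiarmid, 1989), and our induction is a condensed form of their argument. The entropy method gives a similar inequality with a worse constant (Sambale & Sinulis, 2020). Our proof of contraction is the standard one (Ledoux & Talagrand, 1991; Meir & Zhang, 2003).

Localized transductive bounds were developed by Tolstikhin, Blanchard, and Kloft (2014) and, more recently, by Yang (2026). They concern different complexity measures.

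## 2. Definitions

We recall the learning model in Section 2.1 and the complexity measure in Section 2.2.

### 2.1 Learning Model

We work in the distribution-free model of Vapnik (1982). Let $m,u\ge1$ and $n\triangleq m+u$, and fix points $x_1,\dots,x_n$ with labels $y_i\in\{\pm1\}$. The set $A$ of test indices is uniform among the $u$-element subsets of $\{1,\dots,n\}$. Its complement indexes the training set. Define $\mathbf w_A\in\mathbb R^n$ by

$$
w_A(i)\triangleq\begin{cases}1/u,& i\in A,\\ -1/m,& i\notin A.\end{cases}
$$

Then $\langle\mathbf w_A,\mathbf v\rangle$ is the test average of $\mathbf v$ minus its training average.

A hypothesis is a vector $\mathbf h\in\mathbb R^n$, which predicts $\operatorname{sgn}h(i)$ at $x_i$. Its average 0/1 loss on the test set is $\mathcal L_u(\mathbf h)$. For $\gamma>0$ the margin loss is

$$
\ell_\gamma(a,y)\triangleq\min\{1,(1-ay/\gamma)_+\},\qquad\text{where } z_+\triangleq\max(z,0).
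$$

It takes values in $[0,1]$, dominates the 0/1 loss, and is $1/\gamma$-Lipschitz in $a$. We write $\mathcal L_u^\gamma(\mathbf h)$ and $\widehat{\mathcal L}_m^\gamma(\mathbf h)$ for the test and training averages of $\ell_\gamma(h(i),y_i)$. We also set

$$
Q\triangleq\frac1m+\frac1u=\frac n{mu},\qquad
S\triangleq\frac{n}{(n-1/2)\bigl(1-1/(2\max(m,u))\bigr)}.
$$

All sets of vectors are nonempty and may be infinite.

### 2.2 Transductive Rademacher Complexity

**Definition 1 (El-Yaniv & Pechyony, 2009)** *Let $p\triangleq mu/n^2$. Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ have independent entries that equal $1$, $-1$ and $0$ with probabilities $p$, $p$ and $1-2p$. The transductive Rademacher complexity of $\mathcal V\subseteq\mathbb R^n$ is*

$$
R_{m+u}(\mathcal V)\triangleq Q\,\mathbf E\sup_{\mathbf v\in\mathcal V}\langle\boldsymbol\sigma,\mathbf v\rangle .
$$

Let $N\sim\mathrm{Bin}(n,p)$, so that $\mathbf EN=mu/n=1/Q$. Our slack term is

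$$
\kappa\triangleq Q\,\mathbf E\bigl\{(N-u)_++(N-m)_+\bigr\}.
$$

Since $\mathbf EN\le\min(m,u)$ and $\operatorname{Var}N\le\mathbf EN$, we have

$$
0\le\kappa\le 2Q\,\mathbf E(N-\mathbf EN)_+=Q\,\mathbf E|N-\mathbf EN|\le Q\sqrt{\operatorname{Var}N}\le\sqrt Q. \tag{1}
$$

## 3. A Concentration Inequality for Functions over Partitions

A *swap* replaces one element of a set by one element of its complement. The following known inequality is proved in Appendix A.

**Lemma 1** *Let $\beta>0$, and let $f$ be a real function on the $u$-element subsets of $\{1,\dots,n\}$ that changes by at most $\beta$ under any swap. For $\delta\in(0,1)$, with probability at least $1-\delta$ over a uniform $A$,*

$$
f(A)\le\mathbf Ef(A)+\beta\sqrt{\frac S{2Q}\ln\frac1\delta}.
$$

## 4. Uniform Rademacher Error Bound

Section 4.1 proves the bound for sets of vectors. Section 4.2 passes from losses to hypotheses, and Section 4.3 gives the risk bound.

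### 4.1 Uniform Inequality for a Set of Vectors

Let $\mathcal V\subseteq[B_1,B_2]^n$ and $B\triangleq B_2-B_1$. We assume $B>0$, since otherwise test and training averages coincide. We bound

$$
F(A)\triangleq\sup_{\mathbf v\in\mathcal V}\langle\mathbf w_A,\mathbf v\rangle
$$

in three steps.

*Step 1: Generating the partition by sorting.*

**Lemma 2** *Given $\boldsymbol\sigma$, choose $A$ uniformly among the $u$-element sets that maximize $\sum_{i\in A}\sigma_i$. Then $A$ is uniform among all $u$-element sets, and*

$$
Q\,\mathbf E\{\boldsymbol\sigma\mid A\}=(1-\kappa)\,\mathbf w_A. \tag{2}
$$

**Proof:** The joint law of $(\boldsymbol\sigma,A)$ is invariant under permutations of the indices. Hence $A$ is uniform, and there are constants $a,b$ such that $\mathbf E\{\sigma_i\mid A\}$ equals $a$ when $i\in A$ and $b$ when $i\notin A$. Since $ua+mb=\mathbf E\sum_{i=1}^n\sigma_i=0$, we get

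$$
\mathbf E\{\boldsymbol\sigma\mid A\}=ua\,\mathbf w_A.
$$

To find $ua$, let $N_+$ and $N_-$ count the entries of $\boldsymbol\sigma$ equal to $1$ and to $-1$. Each has the law of $N$. The set $A$ holds as many of the $1$'s as fit in its $u$ places. Its complement holds as many of the $-1$'s as fit in its $m$ places. Therefore

$$
ua=\mathbf E\sum_{i\in A}\sigma_i=\mathbf E\bigl\{N_+-(N_+-u)_+-(N_--m)_+\bigr\}=\frac{1-\kappa}Q. \tag{3}
$$

$\square$

*Step 2: Bounding the expected supremum.*

The value of $\mathbf EF(A)$ depends only on the law of $A$, so we may generate $A$ as in Lemma 2. Every $\mathbf v\in\mathcal V$ satisfies $\langle\mathbf w_A,\mathbf v\rangle\le B$. Thus, by (2),

$$
\langle\mathbf w_A,\mathbf v\rangle
=Q\,\mathbf E\{\langle\boldsymbol\sigma,\mathbf v\rangle\mid A\}+\kappa\langle\mathbf w_A,\mathbf v\rangle
\le Q\,\mathbf E\Bigl\{\sup_{\mathbf v'\in\mathcal V}\langle\boldsymbol\sigma,\mathbf v'\rangle\Bigm|A\Bigr\}+\kappa B.
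$$

Taking the supremum over $\mathbf v$ and then the expectation over $A$ gives

$$
\mathbf EF(A)\le R_{m+u}(\mathcal V)+\kappa B. \tag{4}
$$

**Remark 1** *Inequality (1) and Steps 1–2 replace the ghost sample, Definition 3, Lemma 4 with its three claims, and Appendix D of El-Yaniv and Pechyony (2009).*

*Step 3: Passing to high probability.*

Swapping $i\in A$ for $j\notin A$ changes $\langle\mathbf w_A,\mathbf v\rangle$ by $Q(v(j)-v(i))$, and so it changes $F$ by at most $QB$. Lemma 1 with $\beta=QB$, together with (4), now proves the first form of the theorem.

**Theorem 1** *Let $\mathcal V\subseteq[B_1,B_2]^{m+u}$, $B=B_2-B_1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the partition, every $\mathbf v\in\mathcal V$ satisfies*

$$
\frac1u\sum_{i\in A}v(i)\le\frac1m\sum_{i\notin A}v(i)+R_{m+u}(\mathcal V)+\kappa B+B\sqrt{\frac{SQ}2\ln\frac1\delta}. \tag{5}
$$

### 4.2 Contraction of Rademacher Complexity

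We use the usual contraction principle, proved in Appendix B.

**Lemma 3** *Let $\mathcal H\subseteq\mathbb R^n$, let $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ be $L$-Lipschitz, and let $\mathcal V=\{(\phi_i(h(i)))_{i=1}^n:\mathbf h\in\mathcal H\}$. Then $R_{m+u}(\mathcal V)\le L\,R_{m+u}(\mathcal H)$.*

### 4.3 Risk Bound and Comparison with the Original Result

Take $\phi_i=\ell_\gamma(\cdot,y_i)$ in Lemma 3. The resulting set $\mathcal V$ of loss vectors lies in $[0,1]^n$ and has complexity at most $R_{m+u}(\mathcal H)/\gamma$. Applying Theorem 1 to $\mathcal V$ proves the risk bound.

**Theorem 2** *Let $\mathcal H\subseteq\mathbb R^{m+u}$ be a set that may depend on the full sample but not on the realized partition. For example, $\mathcal H$ may be the set $\mathcal H_{\mathrm{out}}$ of an algorithm's outputs over all partitions. Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the partition, every $\mathbf h\in\mathcal H$ satisfies*

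$$
\mathcal L_u(\mathbf h)\le\mathcal L_u^\gamma(\mathbf h)\le\widehat{\mathcal L}_m^\gamma(\mathbf h)+\frac{R_{m+u}(\mathcal H)}\gamma+\kappa+\sqrt{\frac{SQ}2\ln\frac1\delta}. \tag{6}
$$

We now compare with El-Yaniv and Pechyony (2009). Let $c_0=\sqrt{32\ln(4e)/3}\approx5.05$ and $B_{\max}=\max(|B_1|,|B_2|)$.

- Their Theorem 1 is (5) with $c_0B_{\max}Q\sqrt{\min(m,u)}$ in place of $\kappa B$.
- Their Theorem 2 is (6) with $c_0Q\sqrt{\min(m,u)}$ in place of $\kappa$.

All other terms are identical. Since $Q\min(m,u)\ge1$, inequality (1) gives

$$
\kappa\le\sqrt Q\le Q\sqrt{\min(m,u)}.
$$

Moreover, $B\le2B_{\max}$. Hence both of their theorems follow at full strength, with $c_0$ reduced to $2$ in the first and to $1$ in the second.

The next statement is not needed for these theorems. It shows that the sorting argument gives the exact slack term, and it is proved in Appendix C.

**Proposition 1**

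1. *For every $m$ and $u$, neither (5) nor (6) holds in general if $\kappa$ is replaced by a smaller number independent of $\delta$.*
2. *If $m=u$, then $\kappa\le(3/4)^{m-1}/m$.*
3. *If $m$ is fixed and $u\to\infty$, then $\kappa\to e^{-m}m^m/m!$.*

For example, at $m=u=100$ the original term $c_0Q\sqrt{\min(m,u)}$ exceeds $1$, while $\kappa<10^{-14}$. By Stirling's formula the limit in part 3 is asymptotic to $(2\pi m)^{-1/2}$. The order $\sqrt Q$ in (1) is therefore correct for very unbalanced partitions.

## 5. Concluding Remarks

The comparison between a random partition and the transductive Rademacher variables reduces to the single identity (2). The proportionality in that identity uses only that $\boldsymbol\sigma$ is exchangeable and centered. The particular law enters through one number, the expected sum of the $u$ largest entries. The same argument therefore applies to other multipliers, such as Gaussian ones, once this number is estimated.

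## Appendix A. Proof of Lemma 1

We use Hoeffding's lemma (Hoeffding, 1963): if a random variable $X$ takes values in an interval of length $r$, then $\mathbf Ee^{t(X-\mathbf EX)}\le e^{t^2r^2/8}$ for all real $t$.

Keeping $u$ fixed, we show by induction on $n\ge u$ that

$$
\mathbf Ee^{t(f(A)-\mathbf Ef)}\le\exp\Bigl(\frac{t^2\beta^2}8\sum_{k=u}^{n-1}\frac{u^2}{k^2}\Bigr). \tag{7}
$$

For $n=u$ both sides equal $1$. For $n>u$, generate $A$ by deleting a uniform index $J$ and choosing a uniform $u$-element subset of the rest. Let $g(j)$ be the mean of $f$ over the sets that avoid $j$.

For $i\ne j$, transposing $i$ and $j$ maps the sets that avoid $j$ bijectively onto those that avoid $i$. It moves only the sets that contain $i$, a fraction $u/(n-1)$, and it moves each by one swap. Thus $|g(i)-g(j)|\le\beta u/(n-1)$. Now write

$$
\mathbf Ee^{t(f(A)-\mathbf Ef)}=\mathbf E\Bigl\{e^{t(g(J)-\mathbf Eg(J))}\;\mathbf E\bigl\{e^{t(f(A)-g(J))}\bigm|J\bigr\}\Bigr\}.
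$$

The inductive hypothesis bounds the inner expectation and supplies the terms $k\le n-2$ of (7). Hoeffding's lemma for $g(J)$ supplies the term $k=n-1$. This proves (7).

Complementation preserves swaps, and $Q$ and $S$ are symmetric in $m$ and $u$. We may therefore assume $u\ge m$. Then

$$
\sum_{k=u}^{n-1}\frac{u^2}{k^2}\le u^2\sum_{k=u}^{n-1}\Bigl(\frac1{k-1/2}-\frac1{k+1/2}\Bigr)=\frac{mu^2}{(u-1/2)(n-1/2)}=\frac SQ.
$$

For $\epsilon>0$, Markov's inequality and (7) with $t=4Q\epsilon/(\beta^2S)$ give

$$
\mathbf P\{f(A)-\mathbf Ef\ge\epsilon\}\le\exp\Bigl(-\frac{2Q\epsilon^2}{\beta^2S}\Bigr).
$$

Setting the right side equal to $\delta$ completes the proof. $\square$

## Appendix B. Proof of Lemma 3

In $\mathbf E\sup_{\mathbf h}\sum_i\sigma_i\phi_i(h(i))$ we replace $\phi_i(h(i))$ by $Lh(i)$, one index at a time. It suffices to show that no replacement decreases the expectation. All suprema lie in $(-\infty,\infty]$, so their sums are well defined.

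Fix $i$, condition on $(\sigma_j)_{j\ne i}$, and let $c(\mathbf h)$ be the current sum of the other $n-1$ terms. If $\sigma_i=0$, the replacement has no effect. The values $\sigma_i=\pm1$ are equally likely, and

$$
\begin{aligned}
&\sup_{\mathbf h}\,[c(\mathbf h)+\phi_i(h(i))]+\sup_{\mathbf h'}\,[c(\mathbf h')-\phi_i(h'(i))]\\
&\qquad\le\sup_{\mathbf h,\mathbf h'}\,\bigl[c(\mathbf h)+c(\mathbf h')+L|h(i)-h'(i)|\bigr]\\
&\qquad=\sup_{\mathbf h}\,[c(\mathbf h)+Lh(i)]+\sup_{\mathbf h'}\,[c(\mathbf h')-Lh'(i)].
\end{aligned}
$$

In the last step the absolute value can be dropped because $\mathbf h$ and $\mathbf h'$ may be interchanged. $\square$

## Appendix C. Proof of Proposition 1

**Part 1.** Consider the algorithm that outputs $h(i)=\gamma y_i$ on training points and $h(i)=0$ on test points. On every partition its training margin error is $0$ and its test margin error is $1$. The vector $(\sigma_iy_i)_{i=1}^n$ has the law of $\boldsymbol\sigma$. Hence (3), with $m$ and $u$ interchanged, gives

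$$
\frac{R_{m+u}(\mathcal H_{\mathrm{out}})}\gamma=Q\,\mathbf E\max_{|C|=m}\sum_{i\in C}\sigma_i=1-\kappa.
$$

If the slack term $\kappa$ is replaced by a smaller number, then for $\delta$ close enough to $1$ the right side of (6) is below $1$ for the algorithm's output. The bound then fails on every partition.

For (5), let $\mathcal V$ consist of all vectors with $u$ entries equal to $B_2$ and $m$ entries equal to $B_1$. Then $F\equiv B$, and $R_{m+u}(\mathcal V)=(1-\kappa)B$ by (3). The same reasoning applies.

**Part 2.** Here $Q=2/m$ and $N\sim\mathrm{Bin}(2m,1/4)$, so $\mathbf E3^N=(3/2)^{2m}$. Since $k_+\le3^{k-1}$ for every integer $k$,

$$
\kappa=\frac4m\,\mathbf E(N-m)_+\le\frac4m\,3^{-m-1}\Bigl(\frac32\Bigr)^{2m}=\frac1m\Bigl(\frac34\Bigr)^{m-1}.
$$

**Part 3.** As $u\to\infty$ we have $Q\to1/m$, and $N$ converges in law to a Poisson variable $Y$ of mean $m$. The bound $\mathbf EN^2\le m+m^2$ gives uniform integrability. Hence $\mathbf E(N-u)_+\to0$ and

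$$
\mathbf E(N-m)_+\to\mathbf E(Y-m)_+=m\,\mathbf P\{Y\ge m\}-m\,\mathbf P\{Y>m\}=m\,\mathbf P\{Y=m\}.
$$

Thus $\kappa\to\mathbf P\{Y=m\}=e^{-m}m^m/m!$. $\square$
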